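\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Homophily and the local attention rules that never undermine\\ the wisdom of crowds in regular networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Social influence improves the wisdom of a crowd when social power is suitably aligned with accuracy. This paper asks which individual behavior guarantees a good outcome. We consider French-DeGroot dynamics on undirected regular networks, with independent unbiased estimates and equal susceptibilities. Individuals divide their attention by a common deterministic rule, which may use any characteristics of themselves and their neighbors, including the true variances. We prove that the rule is never worse than simple averaging if and only if it is a form of homophily: attention is proportional to a function $\varphi$ of the mean square disagreement, with $1\le\varphi(a)/\varphi(b)\le 2b/a-1$ for $a\le b$. For power laws, this allows decay up to the inverse square of the distance. Such a rule needs neither the truth nor anyone's accuracy, and it strictly improves the wisdom whenever it changes a weight. In contrast, every nonuniform rule that judges neighbors on their merits alone undermines the wisdom in some network. For Gaussian errors we also treat weights computed from observed disagreements. In particular, when weights are revised at every step in a large fully connected crowd, with bounded variance ratios and many more issues than members, the critical exponent is four.
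\end{abstract}

\section{Introduction}\label{S1}

\paragraph*{Problem description and motivation}
Discussion turns the simple average of a group's estimates into a weighted average, whose weights are the individuals' social powers. Tian, Wang and Bullo~\cite{TWB} studied which allocations of social power make the group more accurate. Their main sufficient condition, gap-consistency, asks that power grow with accuracy, but at most proportionally. They take the allocation as given, and leave open which information and which mechanisms shape it.

Nobody in a crowd chooses the allocation of social power. An individual decides how to divide its attention among its neighbors, and power is a global by-product of these decisions. We therefore ask which ways of dividing attention can be relied on never to make a crowd less accurate.

One expects the answer to be that individuals should listen to their accurate neighbors and should resist homophily, the tendency to listen to those who agree with them. For equally susceptible individuals with independent errors in undirected regular networks, we prove the reverse. Moderate homophily is reliable, and no other local rule is, even if all variances are known.

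\paragraph*{Literature review}
Experiments have found both harmful~\cite{LRSH} and beneficial~\cite{BBC} effects of social influence, the latter in regular networks. In the French-DeGroot (FD) model~\cite{DG}, network position distorts the weight that information receives~\cite{DVZ}, and a large crowd finds the truth exactly when the largest social power vanishes~\cite{GJ10}. For finite groups, Como, Fagnani and Proskurnikov~\cite{CFP} prove that best responses in self-confidence reach the optimal allocation; these responses depend on the variances and centralities of the whole group. Tian et al.~\cite{TSFWJ} optimize susceptibilities in the Friedkin-Johnsen model when the biases are known. Our requirement that a local rule never do worse than the simple average resembles the ``do no harm'' property for vote delegation~\cite{KMP}.

Homophily enters opinion dynamics through bounded confidence~\cite{HK}, normalized distance-dependent weights~\cite{MT} and power-law choice of partners~\cite{SPGK}. It can slow learning~\cite{GJ12} and lower group accuracy~\cite{SCGT}, while countervailing effects arise when information is endogenous~\cite{AJ}. The idea that agreement with others signals competence is established in crowdsourcing and collective decision making~\cite{Kur,LMZY,Meir}. Centralized estimation of a common mean under unknown variances is studied in~\cite{CV,HSS}. We know of no earlier classification of the local rules that protect the accuracy of every finite crowd.

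\paragraph*{Contributions}
Throughout, estimates are independent and unbiased, and the network is undirected and regular, or a weighted analogue. Susceptibilities are equal unless stated otherwise.

First, we prove that homophily with an admissible kernel never undermines the wisdom, and strictly improves it whenever it changes a weight (Theorem~\ref{T1}). This holds for every group size and all error distributions with finite variance. The inverse-square law is within a constant of the optimum, and the constant depends only on the variance ratios between neighbors.

Second, we prove the converse, which gives our main result (Theorem~\ref{T2}). Among all deterministic local attention rules of a fixed degree, with no assumption of continuity or monotonicity, only admissible homophily never undermines the wisdom. Moreover, any rule that does not come from positive symmetric tie strengths leaves a nonvanishing error in some arbitrarily large crowds.

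Finally, for Gaussian errors, we replace expected disagreements by observed ones. Trust accumulated from past agreements on scalar issues is admissible in the limit for every bounded, nonnegative, nonincreasing and nonconstant agreement score (Theorem~\ref{T4}). Weights computed from $d$ issues, for $d$ above an absolute constant, keep the inverse-square guarantee up to a factor $1+O(1/d)$, even on those same issues (Theorem~\ref{T5}). Weights revised at every step have critical exponent four in large complete networks with bounded variance ratios and many more issues than individuals (Theorem~\ref{T6}).

The reason behind these results is that power given to an expert is passed on to the expert's neighbors. Attention therefore weights ties rather than persons. The value of a tie depends on the variance of the sum of its two errors. By independence, this equals the variance of their difference, which the two individuals can observe.

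\paragraph*{Paper organization}
Section~\ref{S2} defines attention rules. Sections~\ref{S3} and~\ref{S4} prove the two directions of the classification. Section~\ref{S5} treats observed disagreements, and Section~\ref{S6} discusses what remains open. The lemmas are proved in the appendices.

\paragraph*{Notation}
We write $\one_n$ for the all-ones vector, $\mathbf e_i$ for the standard basis vectors and $\Delta_n$ for the probability simplex in $\R^n$. The Euclidean norm is $\|\cdot\|$, and $\|X\|_p=(\E|X|^p)^{1/p}$ for a random variable $X$. An $r$-regular network is a finite connected simple undirected graph with all degrees equal to $r$, and $i\sim j$ denotes adjacency. An irreducible row-stochastic matrix $C$ with stationary distribution $x$ carries the flow $x_iC_{ij}$ from $i$ to $j$. Its net flow across any cut is zero. It is reversible if $x_iC_{ij}=x_jC_{ji}$ for all $i,j$.

\section{Mathematical formulation of attention rules in influence networks}\label{S2}

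\subsection{Improving and undermining the wisdom}
The initial estimates $y_1(0),\dots,y_n(0)$ of an unknown number $\mu$ are independent, with mean $\mu$ and variances $\sigma_i^2\in(0,\infty)$. They evolve by the FD model
\begin{equation}\label{eFD}
y(k+1)=(1-\gamma)y(k)+\gamma Cy(k).
\end{equation}
Here $\gamma\in(0,1)$ is the common susceptibility, $C$ is row-stochastic with zero diagonal, and $C_{ij}$ is the attention that $i$ pays to $j$.

The update matrix has a positive diagonal, so $y(k)\to Vy(0)$ for a row-stochastic $V$. The average final estimate is $x^\top y(0)$, where $x=V^\top\one_n/n$ is the social power allocation. This vector is a stationary distribution of $C$, so it vanishes at transient nodes. If $C$ is obtained by normalizing the rows of a symmetric irreducible nonnegative matrix $A$, then $x_i$ is proportional to $\sum_jA_{ij}$. Put
\[
\cE(x)=\sum_{i=1}^nx_i^2\sigma_i^2,\qquad
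\cE_0=\frac1{n^2}\sum_{i=1}^n\sigma_i^2,\qquad
\cE^*=\Big(\sum_{i=1}^n\sigma_i^{-2}\Big)^{-1}.
\]
These are the variance of the final collective estimate, the variance of the simple average, and the minimum of $\cE$ on $\Delta_n$. Following~\cite{TWB}, social influence \emph{improves} the wisdom if $\cE(x)<\cE_0$ and \emph{undermines} it if $\cE(x)>\cE_0$.

\subsection{Local attention rules and homophily}
Each individual has a type $\tau_i$ in a set $\cT$. The type determines the variance, and we assume that every positive variance belongs to some type. The simplest case is $\tau_i=\sigma_i^2$. A type may also record status, group membership or the whole error distribution. Fix a degree $r\ge2$.

\begin{definition}[Local attention rules]\label{D1}
A local attention rule is a map $F:\cT\times\cT^r\to\Delta_r$ such that permuting the last $r$ arguments permutes the output in the same way. In an $r$-regular network, an individual $i$ with neighbors $j_1,\dots,j_r$ uses
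\[
(C_{ij_1},\dots,C_{ij_r})=F(\tau_i;\tau_{j_1},\dots,\tau_{j_r})
\]
and pays no attention to anyone else. The rule is
\begin{enumerate}
\item \emph{safe} if $\cE(x)\le\cE_0$ for every $r$-regular network and every assignment of types;
\item \emph{destructive} if $\cE(x)$ stays bounded away from zero along some sequence of $r$-regular networks with $n\to\infty$ whose types come from one finite set.
\end{enumerate}
\end{definition}

With finitely many types, $\cE_0=O(1/n)$, so a destructive rule is not safe. The uniform rule $F\equiv\one_r/r$ gives $x=\one_n/n$ and is safe.

The \emph{disagreement} between two distinct individuals is
\[
D_{ij}=\E\big[(y_i(0)-y_j(0))^2\big]=\sigma_i^2+\sigma_j^2 .
\]
It can be measured without knowing $\mu$, and it does not reveal which of the two is more accurate.

\begin{definition}[Reciprocal rules and homophily rules]\label{D2}
A rule is \emph{reciprocal} if there is a symmetric function $\psi:\cT^2\to(0,\infty)$ such that
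\[
C_{ij}=\frac{\psi(\tau_i,\tau_j)}{\sum_{l\sim i}\psi(\tau_i,\tau_l)}\qquad\text{for } j\sim i.
\]
It is a \emph{homophily rule} with kernel $\varphi:(0,\infty)\to(0,\infty)$ if one can take $\psi(\tau_i,\tau_j)=\varphi(D_{ij})$. The kernel is \emph{admissible} if
\begin{equation}\label{eAdm}
1\le\frac{\varphi(a)}{\varphi(b)}\le\frac{2b}{a}-1\qquad\text{for all } 0<a\le b.
\end{equation}
\end{definition}

Any two disagreements can occur at one individual, so a homophily rule determines its kernel up to a constant factor. A kernel is admissible whenever $\varphi(D)$ is nonincreasing and $D\varphi(D)$ is nondecreasing. The power law $\varphi(D)=D^{-\beta/2}$ is admissible exactly when $0\le\beta\le2$. Since $D$ is a squared distance, we call $\varphi(D)=1/D$ the inverse-square law.

\begin{remark}
Equal susceptibilities isolate the effect of attention. Individuals who know their own variances and may choose their susceptibilities can reach $\cE^*$ with uniform attention~\cite{TWB}. Some restriction on degrees is also needed: the center of a star has power $1/2$ however attention is divided.
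\end{remark}

\section{The role of homophily in improving the wisdom}\label{S3}

The positive results also hold for weighted networks. Call $M$ \emph{symmetric democratic} if it is symmetric, row-stochastic and irreducible, with zero diagonal. For an $r$-regular network, $M$ is the adjacency matrix divided by $r$. Homophily turns $M$ into
\begin{equation}\label{eHom}
C_{ij}=\frac{M_{ij}\varphi(D_{ij})}{g_i},\qquad g_i=\sum_lM_{il}\varphi(D_{il}),\qquad\text{so that}\qquad x_i=\frac{g_i}{\sum_lg_l}.
\end{equation}
For a symmetric array $b$ indexed by the edges, let $\av b=\frac1n\sum_{i,j}M_{ij}b_{ij}$ be its edge average. Then $\cE_0=\av D/(2n)$. We write $H=\av{1/D}^{-1}$ for the harmonic mean of the disagreements.

\begin{lemma}[Weighting the edges]\label{L1}
If $\varphi$ is admissible, then $\av{D\varphi(D)^2}\le\av D\av{\varphi(D)}^2$. The inequality is strict unless $\varphi(D_{ij})$ is the same on all edges.
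\end{lemma}

Lemma~\ref{L1} is proved in Appendix~\ref{A1}. It is an elementary variant of the gap-consistency inequality of~\cite{TWB}, applied to edges in place of individuals.

\begin{theorem}[Admissible homophily improves the wisdom]\label{T1}
Let $M$ be symmetric democratic, let $\varphi$ be admissible, and let $C$ be given by \eqref{eHom}. For all variances, the following hold.
\begin{enumerate}
\item $\cE(x)\le\cE_0$, and the inequality is strict if and only if $C\ne M$.
\item For the inverse-square law, $\cE(x)\le H/(2n)$. If also $\sigma_i^2\le\Lambda\sigma_j^2$ whenever $M_{ij}>0$, then
\[
\cE(x)\le\frac{H}{2n}\le\frac{(1+\Lambda)^2}{4\Lambda}\,\cE^*.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For any symmetric array $b$, Jensen's inequality in each row and the symmetry of $M$ give
\begin{equation}\label{eKey}
\sum_i\sigma_i^2\Big(\sum_jM_{ij}b_{ij}\Big)^2\le\sum_{i,j}M_{ij}\sigma_i^2b_{ij}^2=\frac n2\av{Db^2}.
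\end{equation}
Take $b=\varphi(D)$. Since $\sum_ig_i=n\av{\varphi(D)}$, we obtain
\begin{equation}\label{eEdge}
\cE(x)\le\frac{\av{D\varphi(D)^2}}{2n\av{\varphi(D)}^2}.
\end{equation}
This bound holds for every positive kernel.

For (i), if $C=M$, then $x=\one_n/n$ and $\cE(x)=\cE_0$. Otherwise $\varphi(D)$ is not constant on the edges. Lemma~\ref{L1} then makes the right side of \eqref{eEdge} smaller than $\av D/(2n)=\cE_0$.

For (ii), the right side of \eqref{eEdge} equals $H/(2n)$. On every edge, $D_{ij}(\sigma_i^{-2}+\sigma_j^{-2})\le(1+\Lambda)^2/\Lambda$. Dividing by $D_{ij}$ and averaging gives $2/(n\cE^*)\le(1+\Lambda)^2/(\Lambda H)$, as required.
\end{proof}

The inverse-square law thus replaces the arithmetic mean of the disagreements by at most their harmonic mean. If the variances of neighbors differ by at most a factor of two, the crowd is within a factor $9/8$ of the optimum, however widely accuracy varies across the network.

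Theorem~\ref{T1} does not follow from an ordering of the individuals. On the $5$-cycle with variances $(1,9,2,2,9)$, the inverse-square law gives the most accurate individual less power than those with variance $2$. In complete networks, however, homophily produces the alignment assumed in~\cite{TWB}.

\begin{corollary}[Homophily produces gap-consistency]\label{C1}
Consider the complete network with $n\ge3$. Let $\varphi$ be strictly decreasing, with $D\varphi(D)$ nondecreasing. If $\sigma_i^2<\sigma_j^2$, then $x_i>x_j$ and $x_i\sigma_i^2<x_j\sigma_j^2$.
\end{corollary}

\begin{proof}
The sums $g_i$ and $g_j$ share the term containing $\varphi(D_{ij})$. Compare the other terms one by one. For fixed $t>0$, the function $\varphi(s+t)$ is strictly decreasing in $s$, while $s\varphi(s+t)=\frac{s}{s+t}(s+t)\varphi(s+t)$ is strictly increasing.
\end{proof}

The same allocation $x$ arises from uniform attention and susceptibilities proportional to $1/g_i$. In that reading, individuals who meet more agreement hold their positions more firmly. In the setting of Corollary~\ref{C1}, the more accurate individuals are then the less susceptible ones. This is the empirical regularity called the PAP hypothesis in~\cite{TWB}, obtained here without self-knowledge.

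\section{The role of other attention rules in undermining the wisdom}\label{S4}

\subsection{Rings of networks and reciprocity}
We test rules on networks built as follows. A \emph{piece} is an $r$-regular network with types and a marked edge that is not a bridge. The two ends of this edge are the \emph{entry} $v$ and the \emph{exit} $u$.

Given pieces $G_1,\dots,G_L$, delete the marked edges and join $u_k$ to $v_{k+1}$ for $k<L$. Take a second, primed copy of this chain, and add the edges $v_1v_1'$ and $u_Lu_L'$. The result is an $r$-regular network, the \emph{ring} $\mathcal R(G_1,\dots,G_L)$. Exchanging primed and unprimed nodes preserves edges and types.

For $N\ge r$, the \emph{block} $B_N(\tau,\tau')$ has nodes $a_i$ of type $\tau$ and $b_i$ of type $\tau'$, for $i\in\mathbb Z_N$, with $a_i\sim b_{i+l}$ for $0\le l<r$. The edges with $l\in\{0,1\}$ form a Hamiltonian cycle. Hence a block has no bridge and remains connected when any one node is removed.

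\begin{lemma}[Rules that are not destructive]\label{L2}
If a rule is not destructive, then in every $r$-regular network $C_{ij}>0$ for all $i\sim j$, and $C$ is reversible.
\end{lemma}

\begin{lemma}[Reversible rules are reciprocal]\label{L3}
A rule with the two properties in the conclusion of Lemma~\ref{L2} is reciprocal.
\end{lemma}

These lemmas are proved in Appendices~\ref{A2} and~\ref{A3}. The first unrolls a circulation of influence into a drift along a chain; that such a drift concentrates power is familiar from~\cite{GJ10}. The second uses Kolmogorov's cycle criterion~\cite{Kelly}.

\subsection{Classification of the safe rules}

\begin{theorem}[Only admissible homophily is safe]\label{T2}
Let $F$ be a local attention rule of degree $r\ge2$.
\begin{enumerate}
\item $F$ is destructive if and only if it is not reciprocal.
\item $F$ is safe if and only if it is a homophily rule with an admissible kernel.
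\end{enumerate}
\end{theorem}

\begin{proof}
For (i), a rule that is not destructive is reciprocal by Lemmas~\ref{L2} and~\ref{L3}. Conversely, under a reciprocal rule $x_i$ is proportional to $\sum_{j\sim i}\psi(\tau_i,\tau_j)$. With finitely many types these sums lie between two positive constants. Hence $x_i=O(1/n)$ and $\cE(x)=O(1/n)$.

For (ii), sufficiency is Theorem~\ref{T1}. Suppose that $F$ is safe. By (i) it is reciprocal, with some function $\psi$. Take any types $\tau_1,\dots,\tau_4$. Let $D$ be the sum of the variances of $\tau_1,\tau_2$, let $D'$ be that of $\tau_3,\tau_4$, and put
\[
t=\psi(\tau_3,\tau_4)/\psi(\tau_1,\tau_2).
\]
Consider $\mathcal R(B_N(\tau_1,\tau_2),B_{N'}(\tau_3,\tau_4))$ as $N,N'\to\infty$ with $N'/(N+N')\to\lambda\in(0,1)$. Apart from the eight entries and exits, the sum $\sum_{j\sim i}\psi(\tau_i,\tau_j)$ has one value on the two copies of the first block and $t$ times that value on the copies of the second. At the eight exceptional nodes it is bounded. Therefore
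\[
2n\,\cE(x)\to\frac{(1-\lambda)D+\lambda t^2D'}{(1-\lambda+\lambda t)^2},\qquad
2n\,\cE_0\to(1-\lambda)D+\lambda D'.
\]
By safety, the first limit is at most the second for all $\lambda\in(0,1)$. The two expressions agree at $\lambda=0$, and comparing their derivatives there gives
\begin{equation}\label{eFirst}
(t-1)\big((t+1)D'-2D\big)\le0.
\end{equation}

If $D'=D$, then \eqref{eFirst} reads $(t-1)^2D\le0$, so $t=1$. Thus $\psi$ depends only on the sum of the two variances, and $F$ is a homophily rule with some kernel $\varphi$. If $D'<D$, then \eqref{eFirst} places $t=\varphi(D')/\varphi(D)$ between the roots $1$ and $2D/D'-1$. This is \eqref{eAdm}.
\end{proof}

A safe rule may have access to the true variances and to any other attribute, but it can use them only through the disagreements.

\begin{corollary}[Deference, exclusion and scale invariance]\label{C2}
\leavevmode
\begin{enumerate}
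\item A rule that ignores the individual's own type is safe only if it is uniform.
\item A rule that ever gives a neighbor zero attention is destructive.
\item Let $\tau_i=\sigma_i^2$. The safe rules that are invariant under a common rescaling of all variances are exactly the homophily rules with $\varphi(D)=D^{-\beta/2}$, $0\le\beta\le2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), let an individual with variance $s$ have two neighbors with variances $t\le t'$. Under a safe rule, the ratio of their weights lies in $[1,\,2(s+t')/(s+t)-1]$. If this ratio does not depend on the individual's type, letting $s\to\infty$ shows that it is $1$. Statement (ii) is part of Lemma~\ref{L2}.

For (iii), invariance means that $\varphi(\lambda a)/\varphi(\lambda b)=\varphi(a)/\varphi(b)$ for all $a,b,\lambda>0$. Then $\varphi/\varphi(1)$ is multiplicative. By \eqref{eAdm} it is monotone, hence a power, and \eqref{eAdm} fixes the range of the exponent.
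\end{proof}

Statement (i) covers attention proportional to any positive power of a neighbor's accuracy, however small. Statement (ii) covers following the best neighbor, and also ignoring neighbors whose disagreement exceeds a threshold.

\subsection{The effects of steep kernels and of directed ties}
Theorem~\ref{T2} uses specially built networks. The inverse-square threshold, however, is present in every large regular network of bounded degree.

\begin{theorem}[Steep homophily undermines the wisdom]\label{T3}
Let $\varphi(D)=D^{-\beta/2}$ with $\beta>2$. In every $r$-regular network with $m$ edges,
\[
\frac{m^{1-2/\beta}}{8r}\le\sup_{\sigma_1^2,\dots,\sigma_n^2}\frac{\cE(x)}{\cE_0}\le m^{1-2/\beta}.
\]
\end{theorem}

\begin{proof}
Write $\varphi$ for the array $\varphi(D)$, so that $D=\varphi^{-2/\beta}$. Since $\max\varphi\le m\av\varphi$,
\[
\av{D\varphi^2}=\av{\varphi^{2-2/\beta}}\le m^{1-2/\beta}\av\varphi^{2-2/\beta}.
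\]
Jensen's inequality gives $\av\varphi^{-2/\beta}\le\av D$, and \eqref{eEdge} yields the upper bound.

For the lower bound, give two adjacent individuals the variance $m^{-2/\beta}/2$ and everyone else the variance $1$. Their edge has $\varphi=m$ and every other edge has $\varphi<1$, so each of the two has power at least $1/4$. Thus $\cE(x)\ge m^{-2/\beta}/16$, while $\cE_0\le1/n=r/(2m)$.
\end{proof}

\begin{remark}[Directed networks]\label{R2}
The symmetry of $M$ in Theorem~\ref{T1} cannot be weakened to double stochasticity for any nonconstant kernel. Choose $s,t$ with $\varphi(2s)>\varphi(2t)$. For $1\le k\le L$, take nodes $a_k$ with variance $s$ and $b_k$ with variance $t$, together with primed copies. Both $a_k$ and $b_k$ listen to $a_{k+1}$ and $b_{k-1}$, with weights $1/2$ in $M$. Here $a_{L+1}$ means $b_L'$ and $b_0$ means $a_1'$, and the primed nodes are treated symmetrically. All in-degrees and out-degrees are $2$.

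By symmetry and conservation of flow, $x_{a_{k+1}}=x_{b_k}=:f_k$ for $k<L$. Stationarity at $a_{k+1}$ gives
\[
\frac{f_k}{f_{k-1}}=\frac{1+\varphi(s+t)/\varphi(2t)}{1+\varphi(s+t)/\varphi(2s)}>1\qquad(1<k<L).
\]
The total power is therefore at most a constant times $\max_ix_i$, so $\cE(x)$ does not vanish as $L\to\infty$.
\end{remark}

\section{Improving and undermining the wisdom with observed disagreements}\label{S5}

Individuals see realized differences of opinion rather than the expectations $D_{ij}$. In this section they estimate $d$ issues at once. The initial estimates are independent vectors $y_i\sim\mathcal N(\mu,\sigma_i^2I_d)$, and the truth $\mu\in\R^d$ is never revealed.

\subsection{Trust accumulated from past agreements}
Suppose that the estimation task is repeated in independent rounds $t=1,2,\dots$, with arbitrary truths and initial estimates $y_i^t$. An \emph{agreement score} is a nonincreasing function $\kappa:[0,\infty)\to[0,1]$ that is not constant on $(0,\infty)$. After $T$ rounds, individual $i$ pays attention to $j$ in proportion to
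\[
M_{ij}\Big(1+\sum_{t=1}^T\kappa(\|y_i^t-y_j^t\|)\Big).
\]
Let $x(T)$ be the resulting social power allocation. Then $\cE(x(T))$ is the conditional variance of the collective estimate on a new issue. Bounded confidence corresponds to the indicator of an interval $[0,R]$ with $R>0$.

\begin{theorem}[Counting agreements]\label{T4}
\leavevmode
\begin{enumerate}
\item Let $d\le2$, let $\kappa$ be any agreement score and let $M$ be symmetric democratic. If $D_{ij}$ is not the same on all edges, then almost surely $\lim_T\cE(x(T))<\cE_0$.
\item Let $d\ge3$ and let $\kappa$ be a bounded confidence score. For every $r\ge2$ there are an $r$-regular network and variances for which almost surely $\lim_T\cE(x(T))>\cE_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the strong law of large numbers, $x(T)$ converges almost surely to the allocation \eqref{eHom} with
\[
\varphi(D)=\E\,\kappa(\sqrt D\,\|\zeta\|)=(2\pi D)^{-d/2}\int_{\R^d}\kappa(\|z\|)\,e^{-\|z\|^2/(2D)}\,dz,
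\]
where $\zeta\sim\mathcal N(0,I_d)$. The first expression is positive and strictly decreasing in $D$. The second shows that $D^{d/2}\varphi(D)$ is nondecreasing. For $d\le2$, so is $D\varphi(D)$. Hence $\varphi$ is admissible. It is not constant on the edges, so $C\ne M$ by connectivity, and (i) follows from Theorem~\ref{T1}.

For bounded confidence, $\varphi(D)=O(D^{-d/2})$ as $D\to\infty$. If $d\ge3$, this violates \eqref{eAdm}, and (ii) follows from Theorem~\ref{T2}.
\end{proof}

Thus, when agreement is scored one issue at a time, noise smooths every score into an admissible kernel.

\subsection{Weights computed from the estimates under discussion}
Now there is no history. Individual $i$ pays attention to $j$ in proportion to $M_{ij}\|y_i-y_j\|^{-2}$, and \eqref{eFD} is run on these same estimates. The consensus is $\hat y=\sum_ix_iy_i$. Its variance is no longer $\cE(x)$, because $x$ depends on the errors.

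\begin{theorem}[The inverse-square law with finitely many issues]\label{T5}
There are absolute constants $d_0$ and $K$ such that, for $d\ge d_0$, every symmetric democratic $M$ and all variances,
\[
\max\Big\{\E\,\cE(x),\ \frac1d\,\E\|\hat y-\mu\|^2\Big\}\le\Big(1+\frac Kd\Big)\frac H{2n}.
\]
In particular, the mean square error is below that of the simple average whenever $\av D/H>1+K/d$.
\end{theorem}

\begin{proof}
Take $\mu=0$. All implied constants below are absolute. Put $h=H/(2n)$ and $p_{ij}=HM_{ij}/(nD_{ij})$, so that $\sum_{i,j}p_{ij}=1$. Applying \eqref{eKey} to $b/D$ gives, for symmetric $b$,
\begin{equation}\label{eP}
\sum_i\sigma_i^2\Big(\sum_jp_{ij}b_{ij}\Big)^2\le h\sum_{i,j}p_{ij}b_{ij}^2.
\end{equation}
The variable $\xi_{ij}=\|y_i-y_j\|^2/(dD_{ij})$ has law $\chi_d^2/d$. For each fixed $q$ and large $d$, the chi-square moment formula gives $\|\xi_{ij}^{\pm1}\|_q=1+O(1/d)$. Put
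\[
\bar\xi=\sum_{i,j}p_{ij}\xi_{ij},\qquad Z=\sum_{i,j}\frac{p_{ij}}{\xi_{ij}}.
\]
Then $\|\bar\xi\|_q\le1+O(1/d)$, and $1/Z\le\bar\xi$ by Jensen's inequality. Since $x_i=Z^{-1}\sum_jp_{ij}/\xi_{ij}$, inequality \eqref{eP} gives $\cE(x)\le h\bar\xi^2\sum_{i,j}p_{ij}\xi_{ij}^{-2}$. The Cauchy-Schwarz inequality now proves the bound on $\E\,\cE(x)$.

For the second bound, it suffices to treat the first coordinate $f$ of $\hat y$. Let $z_i$ be the first coordinate of $y_i$, and put
\[
m_{ij}=\frac{z_i+z_j}2,\qquad w_{ij}=\frac{z_i-z_j}{D_{ij}\xi_{ij}^2},\qquad N=\sum_{i,j}\frac{p_{ij}m_{ij}}{\xi_{ij}}.
\]
Then $f=N/Z$, and differentiation in $z_i$ gives
\[
\partial_iN=\sum_jp_{ij}\Big(\frac1{\xi_{ij}}-\frac4d\,w_{ij}m_{ij}\Big),\qquad
\partial_iZ=-\frac4d\sum_jp_{ij}w_{ij}.
\]
For a function $U$ of $z$, write $\Gamma U=(\sum_i\sigma_i^2(\partial_iU)^2)^{1/2}$. The variables $(z_i\pm z_j)/\sqrt{D_{ij}}$ are standard normal. H\"older's inequality therefore gives $\|w_{ij}m_{ij}\|_4=O(1)$ and $\|\sqrt{D_{ij}}\,w_{ij}\|_8=O(1)$. Apply \eqref{eP} with $b_{ij}=1/\xi_{ij}+4|w_{ij}m_{ij}|/d$. Use also $\Gamma Z\le\sum_i\sigma_i|\partial_iZ|$ and $\sigma_i\le\sqrt{D_{ij}}$. Minkowski's inequality yields
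\[
\|\Gamma N\|_4\le\sqrt h\,(1+O(1/d)),\qquad\|\Gamma Z\|_8=O(1/d).
\]

Condition on the other $d-1$ coordinates. Then $f$ and $N$ are smooth odd functions of $z$, and they and their gradients have polynomial growth. The Gaussian Poincar\'e inequality $\operatorname{Var}U\le\E(\Gamma U)^2$ \cite[Theorem~3.20]{BLM} gives $\E f^2\le\E(\Gamma f)^2$. Applied to $N$ and $N^2$, it gives
\[
\E N^4\le\E(\Gamma N)^4+4\big(\E N^4\,\E(\Gamma N)^4\big)^{1/2},
\]
and hence $\E N^4\le81\,\E(\Gamma N)^4$. Both conclusions persist when the conditioning is removed. Finally, $\Gamma f\le\bar\xi\,\Gamma N+\bar\xi^2|N|\,\Gamma Z$, so
\[
\|f\|_2\le\|\bar\xi\|_4\|\Gamma N\|_4+\|\bar\xi^2\|_8\|N\|_4\|\Gamma Z\|_8\le\sqrt h\,(1+O(1/d)).\qedhere
\]
\end{proof}

The number of issues needed to approach the guarantee $H/(2n)$ does not depend on the size of the crowd, the network or the spread of the variances.

\subsection{Weights revised during the discussion}
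Finally, consider a fully connected crowd that reapplies homophily at every step:
\begin{equation}\label{eNL}
y_i(k+1)=(1-\gamma)y_i(k)+\gamma\,\frac{\sum_{j\ne i}\|y_i(k)-y_j(k)\|^{-\beta}\,y_j(k)}{\sum_{j\ne i}\|y_i(k)-y_j(k)\|^{-\beta}}.
\end{equation}
This is a discrete-time model of the kind studied in~\cite{MT}. If $y_i(k)$ coincides with another opinion, individual $i$ may use any convex combination of the current opinions.

Fix $\beta>0$ and $\gamma\in(0,1)$, and let $n\to\infty$ under two assumptions:
\begin{itemize}
\item[(A1)] the variances lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges weakly to the law of a random variable $S$;
\item[(A2)] the number of issues satisfies $d/n\to\infty$.
\end{itemize}
Call $n\|v-\mu\|^2/d$ the \emph{scaled error} of an estimate $v\in\R^d$, and put
\[
g(s)=\E(s+S)^{-\beta/2},\qquad Q_\beta=\frac{\E[Sg(S)^2]}{(\E g(S))^2}.
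\]

\begin{lemma}[Outcome of the nonlinear dynamics]\label{L4}
Under \textup{(A1)} and \textup{(A2)}, the scaled error of the initial average converges in probability to $\E S$. There are times $k_n=O(\log n)$ such that the scaled error converges in probability to $Q_\beta$, uniformly over all $k\ge k_n$ and all convex combinations of $y_1(k),\dots,y_n(k)$.
\end{lemma}

Lemma~\ref{L4} is proved in Appendix~\ref{A4}. It shows that, in the limit, \eqref{eNL} improves the wisdom when $Q_\beta<\E S$ and undermines it when $Q_\beta>\E S$.

\begin{theorem}[The critical exponent in complete networks]\label{T6}
Consider \eqref{eNL} under \textup{(A1)} and \textup{(A2)}.
\begin{enumerate}
\item If $0<\beta\le4$, then $Q_\beta<\E S$ for every nonconstant $S$.
\item If $\beta>4$, then $Q_\beta/\E S$ is unbounded over variables $S$ with two values.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\alpha=\beta/2$ and $\bar g=\E g(S)$. If $\alpha\le1$, then $g(s)$ is strictly decreasing and $sg(s)$ is increasing. Two applications of Chebyshev's covariance inequality give
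\[
\E[Sg(S)^2]\le\E[Sg(S)]\,\bar g<\E[S]\,\bar g^2.
\]

Let $1\le\alpha\le2$. Up to a positive constant, $(s+t)^{-\alpha}$ equals $\int_0^\infty u^{\alpha-1}e^{-us}e^{-ut}\,du$. Applying the Cauchy-Schwarz inequality to the functions $e^{-us}$ and $\E e^{-uS}$ gives $g(s)^2\le(2s)^{-\alpha}\bar g$. Equivalently, $2s\le\bar g^{1/\alpha}g(s)^{-2/\alpha}$. Since $0\le2-2/\alpha\le1$, Jensen's inequality yields
\[
2\,\E[Sg(S)^2]\le\bar g^{1/\alpha}\,\E\big[g(S)^{2-2/\alpha}\big]\le\bar g^{2-1/\alpha}.
\]
With $S'$ an independent copy of $S$, we conclude that $2Q_\beta\le(\E(S+S')^{-\alpha})^{-1/\alpha}<2\,\E S$. This proves (i).

For (ii), let $0<\varepsilon<1$. Let $S=\varepsilon$ with probability $p=\varepsilon^{\alpha/2}$, and $S=1$ otherwise. Then $g(\varepsilon)\ge p(2\varepsilon)^{-\alpha}=2^{-\alpha}/p$ and $\bar g\le p^2(2\varepsilon)^{-\alpha}+1\le2$. Hence $Q_\beta\ge4^{-\alpha-1}\varepsilon^{1-\alpha/2}$. This tends to infinity as $\varepsilon\to0$, while $\E S\le1$.
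\end{proof}

\section{Conclusions}\label{S6}
We have classified the local attention rules that never undermine the wisdom of crowds, for independent unbiased estimates and equal susceptibilities in undirected regular networks. They are the homophily rules satisfying \eqref{eAdm}. In this setting, the only information that can be used safely is pairwise disagreement, and it is available without the truth. For Gaussian errors, counting past agreements on scalar issues is enough to implement such a rule in the long run.

The classification is a worst-case statement. It does not say that deference to experts is harmful in a typical network. The positive results rely on independence, since with correlated errors agreement may reflect a shared mistake. Weights that change during the discussion have been treated only in large complete networks with many issues. In sparse networks the discussion itself correlates neighboring opinions, and the effect of reapplying homophily there remains open.

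\appendix

\section{Proof of Lemma~\ref{L1}}\label{A1}
Put $\bar\varphi=\av{\varphi(D)}$ and $\Phi(D)=(\varphi(D)+\bar\varphi)D$. For any constant $c$,
\begin{equation}\label{eA}
\av{D\varphi(D)^2}-\av D\bar\varphi^2=\av{(\varphi(D)-\bar\varphi)(\Phi(D)-c)}.
\end{equation}
This is zero if $\varphi(D)$ is constant on the edges. Otherwise, consider any two edges whose disagreements $a,b$ satisfy $\varphi(a)>\bar\varphi>\varphi(b)$. By \eqref{eAdm}, $a<b$ and $a\varphi(a)\le(2b-a)\varphi(b)$. Hence
\[
\Phi(b)-\Phi(a)=b\varphi(b)-a\varphi(a)+\bar\varphi(b-a)\ge(\bar\varphi-\varphi(b))(b-a)>0.
\]
We can therefore choose $c$ with $\Phi<c$ on all edges where $\varphi>\bar\varphi$, and $\Phi>c$ on all edges where $\varphi<\bar\varphi$. Then \eqref{eA} is negative. \qed

\section{Proof of Lemma~\ref{L2}}\label{A2}
\emph{Positivity.} Suppose that the rule gives zero attention to a neighbor in some neighborhood. Realize this neighborhood at a node $u$ of the complete graph $G_1$ on $r+1$ nodes, with $C_{uv}=0$. Take $u$ as the exit and $v$ as the entry. Let $G_2=B_N(\tau_u,\tau_v)$, with an entry $v_2$ of type $\tau_v$ and an exit $u_2$ of type $\tau_u$.

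In $\mathcal R(G_1,G_2)$, the node $u_1$ sees the same types as before, so it ignores $v_2$. No attention therefore leaves $G_1\cup G_1'$. Every node of $G_2$ other than $u_2$ has neighbors of a single type, so by Definition~\ref{D1} it divides its attention equally. Since $G_2-u_2$ is connected, each such node has a path of positive attention to $v_2$ and then to $u_1$. These nodes and their primed copies are transient.

All power is thus held by at most $2r+4$ nodes. Hence $\cE(x)\ge\min_i\sigma_i^2/(2r+4)$ for every $N$, and the rule is destructive.

\emph{Reversibility.} Suppose that all attention weights are positive, but that $C$ is not reversible in some network $G$. Let $\pi$ be its stationary distribution. Choose an edge $uv$ whose flows $J_+=\pi_uC_{uv}$ and $J_-=\pi_vC_{vu}$ satisfy $J_+>J_-$. This edge carries a net flow, so it is not a bridge.

Let $C^\circ$ be $C$ with the entries $(u,v)$ and $(v,u)$ replaced by zero. It is irreducible and substochastic, with two row sums below one, so $P=(I-C^\circ)^{-1}$ is a positive matrix. Put $p=P_{vu}C_{uv}$ and $q=P_{uv}C_{vu}$. From $(I-C^\circ)\one=C_{uv}\mathbf e_u+C_{vu}\mathbf e_v$ we get
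\[
1-p=P_{vv}C_{vu},\qquad1-q=P_{uu}C_{uv},
\]
so $p,q\in(0,1)$. Stationarity in $G$ says that $\pi^\top=(J_+\mathbf e_v+J_-\mathbf e_u)^\top P$. Taking the $u$-th entry and multiplying by $C_{uv}$ gives $J_+=pJ_++(1-q)J_-$. Since $J_+>J_-$, it follows that $p>q$.

Form the ring of $L$ copies $G_1,\dots,G_L$ of $G$, with entry $v$ and exit $u$. Every node except $v_1$, $u_L$ and their primed copies sees the same types as in $G$. The stationary distribution $x$ of the ring is unique, so it is invariant under exchanging the two chains. The edge $v_1v_1'$ thus carries no net flow. The cut around $G_1\cup\dots\cup G_k$ consists of this edge and $u_kv_{k+1}$. Hence, for $k<L$, the two flows between $u_k$ and $v_{k+1}$ have a common value $f_k$.

For $1<k<L$, the restriction of $x^\top$ to $G_k$ equals $(f_{k-1}\mathbf e_v+f_k\mathbf e_u)^\top P$. As above, this gives $f_k=pf_{k-1}+(1-q)f_k$, that is,
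\[
f_k=(p/q)f_{k-1}.
\]
The attention weights in all these rings take finitely many positive values, and each piece is connected and has a fixed size. Since $x_j\ge x_iC_{ij}$, the total power of $G_k$ is at most $Kf_{\min\{k,L-1\}}$, with $K$ independent of $L$. Summing the geometric series gives $1\le K'f_{L-1}\le K'x_{u_{L-1}}$, with $K'$ independent of $L$. So $\cE(x)$ is bounded away from zero, and the rule is destructive. \qed

\section{Proof of Lemma~\ref{L3}}\label{A3}
Consider an individual of type $\tau$ with two distinguished neighbors of types $a$ and $b$. Let $\omega$ list the types of its other $r-2$ neighbors. Write $\rho_\tau(a,b;\omega)$ for the attention paid to the second distinguished neighbor divided by that paid to the first. Then $\rho_\tau(a,b;\omega)\rho_\tau(b,a;\omega)=1$.

For $L\ge3$, the Cartesian product of an $L$-cycle with the complete graph on $r-1$ nodes is an $r$-regular network. Fix one copy of the cycle. The neighbors of its nodes outside this copy are all distinct, so their types can be chosen freely. Multiplying the reversibility equations around the cycle gives
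\begin{equation}\label{eKol}
\prod_{k\in\mathbb Z_L}\rho_{\tau_k}(\tau_{k-1},\tau_{k+1};\omega_k)=1
\end{equation}
for all types $\tau_k$ and all lists $\omega_k$. Taking $L=3$ and changing one list shows that $\rho$ does not depend on $\omega$, which we now omit.

Fix a type $o$ and define $\psi(a,b)=\rho_o(o,a)\rho_a(o,b)>0$. For the cycle of types $(o,o,a,b)$, equation \eqref{eKol} says that $\psi(a,b)/\psi(b,a)=1$. For the cycle $(o,o,a,\tau,b)$, it says that $\psi(a,\tau)\rho_\tau(a,b)/\psi(b,\tau)=1$. Thus $\psi$ is symmetric and $\rho_\tau(a,b)=\psi(\tau,b)/\psi(\tau,a)$. Since attention sums to one, the rule is reciprocal. \qed

\section{Proof of Lemma~\ref{L4}}\label{A4}
Take $\mu=0$, and for $c\in\R^n$ write $|c|=\|\sum_ic_iy_i(0)\|/\sqrt d$. For $d\ge n$, the singular values of a $d\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ \cite[Theorem~II.13]{DS}. Taking $t=\sqrt n$ and using (A2), we find that with probability tending to one,
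\begin{equation}\label{eIso}
|c|^2=(1+o(1))\sum_ic_i^2\sigma_i^2\qquad\text{uniformly in }c\in\R^n.
\end{equation}
We work on this event. The choice $c=\one_n/n$ proves the first claim. Constants below depend only on $\beta$, $\gamma$ and the compact set in (A1).

Let $C(k)$ be the attention matrix at step $k$, and put $\theta=\gamma/(1-\gamma)$. Then $y(k)=V(k)y(0)$ with $V(k)=(1-\gamma)^k(I+B(k))$, where $B(0)=0$ and
\[
B(k+1)=B(k)+\theta C(k)+\theta C(k)B(k).
\]
For a matrix $A$, let $\delta(A)$ be the largest Euclidean distance between two of its rows, and put $\delta_k=\delta(B(k))$. By \eqref{eIso} and the triangle inequality,
\begin{equation}\label{eDist}
\|y_i(k)-y_j(k)\|=(1-\gamma)^k\,\|y_i(0)-y_j(0)\|\,(1+O(\delta_k)).
\end{equation}
So there are constants $\delta_*,K>0$ such that, whenever $\delta_k\le\delta_*$,
\[
C_{ij}(k)=C_{ij}(0)(1+O(\delta_k)),\qquad\frac1{Kn}\le C_{ij}(k)\le\frac Kn\qquad(i\ne j).
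\]
In that case $\delta(C(k))\le2K/\sqrt n$. Also, for $n\ge4$, any two rows of $C(k)$ have total variation distance at most $\lambda=1-1/(2K)$. This gives $\delta(C(k)B(k))\le\lambda\delta_k$, and therefore
\[
\delta_{k+1}\le(1+\theta\lambda)\delta_k+2\theta K/\sqrt n.
\]
It follows that $\delta_k=O((1+\theta\lambda)^k/\sqrt n)$ up to and including the first step at which $\delta_k>\delta_*$.

Since $\lambda<1$, we can fix $\varepsilon>0$ with $(\frac12+\varepsilon)\log(1+\theta\lambda)\le(\frac12-\varepsilon)\log(1+\theta)$. Put
\[
k_n=\Big\lceil\frac{(\frac12+\varepsilon)\log n}{\log(1+\theta)}\Big\rceil.
\]
For large $n$, induction gives $\delta_k=O(n^{-\varepsilon})\le\delta_*$ for all $k\le k_n$.

Let $\pi$ be the stationary distribution of $C(0)$. Its entries are proportional to $\sum_{j\ne i}\|y_i(0)-y_j(0)\|^{-\beta}$. By \eqref{eIso} and (A1), $n\pi_i=(1+o(1))g(\sigma_i^2)/\E g(S)$ uniformly in $i$. Hence $n\sum_i\pi_i^2\sigma_i^2\to Q_\beta$.

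For $k\le k_n$ we have $\pi^\top C(k)=\pi^\top(1+O(n^{-\varepsilon}))$ entrywise. All update matrices are nonnegative, so
\[
\pi^\top V(k_n)=\pi^\top(1+O(n^{-\varepsilon}\log n))
\]
entrywise. By \eqref{eIso}, the scaled error of $\sum_i\pi_iy_i(k_n)$ tends to $Q_\beta$.

Finally, $1-\gamma=1/(1+\theta)$, so $(1-\gamma)^{k_n}\le n^{-1/2-\varepsilon}$. By \eqref{eDist}, the convex hull of the opinions at step $k_n$ has diameter $O(n^{-\varepsilon}\sqrt{d/n})$. This hull contains $\sum_i\pi_iy_i(k_n)$ and all later opinions. The scaled error therefore tends to $Q_\beta$ uniformly on it. \qed

\end{document}
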